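# Gaussian Match-and-Copy up to Capacity

Claude

*Autonomous unpublished manuscript*

### An Unconditional Max-Margin Theorem for Gradient Descent

## Abstract

Gonon, Cordonnier and Boumal proved that an attention head trained with the square loss on Gaussian Match-and-Copy aligns with the max-margin separator, provided that the loss vanishes and the trajectory satisfies four further conditions. For gradient descent started at zero, we remove all five hypotheses and find the sharp exponent for the number of samples. Consider $n$ sequences of $T\le 2d$ tokens in dimension $d$, and a step size below a smoothness bound. If $n\le 2^{(1/2-\varepsilon)d}$, then with high probability the loss decays like $1/\tau$ and the iterates equal $\frac12\hat W\log\tau+O(\sqrt{\log\tau})$, where $\hat W$ is the max-margin separator. If $n\ge 2^{(1/2+\varepsilon)d}$, then with high probability no separator exists. Thus, on the exponential scale, gradient descent solves this nonconvex problem whenever the data are separable, although the model has only $d^2$ parameters.

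## 1 Introduction

When does gradient descent succeed in training an induction head? Such a head finds an earlier occurrence of the current token and copies what came next [2]. Gonon, Cordonnier and Boumal [1] isolated this operation in the Gaussian Match-and-Copy (GMC) task. Their theory concerns its exact version.

**Definition 1.1 (Exact GMC [1]).** Draw independent tokens $e_1,\dots,e_T\sim\mathcal N(0,I_d/d)$ and an independent uniform index $t_0\in\{1,\dots,T-1\}$. The query is $q=e_{t_0}$ and the target is $y=e_{t_0+1}$.

The main theorem of [1] states that gradient descent (GD) on the empirical square loss diverges in the max-margin direction. Besides geometric conditions (A1)–(A4), it assumes that the loss tends to zero (A5), that the gradients are square-summable (A6), and that the trajectory stabilizes in three ways (A7)–(A9). When these hypotheses hold is left open.

The hardest one is (A5). The loss is nonconvex, and a sample that attends confidently to a wrong token has almost no gradient. One must show that the other samples never drive it into this state, even when they vastly outnumber the parameters.

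**Contributions.**

(i) **Global convergence.** We prove that GD from zero reaches vanishing loss and the max-margin direction, with no hypothesis on the trajectory. The result covers the range of $(d,T,n)$ in which [1] verifies its geometric conditions.

(ii) **A sharp exponent.** The conclusion holds from one sample up to $2^{(1/2-\varepsilon)d}$ samples, and $1/2$ cannot be increased. In the upper part of this range, condition (A4) of [1] is false with high probability (Remark D.1).

(iii) **Retrieval on new data.** The limiting direction finds the match in a fresh sequence with probability tending to one as soon as $n\gg\log^2T$.

## 2 Related Work

**Max-margin bias.** For convex classification losses, the limiting direction of GD was identified in [3, 4, 5]. For attention with a linear decoder, GD can converge to a direction that is only locally optimal [6]. Vasudeva, Deora and Thrampoulidis [7] prove global convergence of normalized GD when all non-optimal tokens have equal scores and the tokens are nearly orthogonal. Their Gaussian example takes $d=\tilde\Omega(n^2T^2)$.

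**Training dynamics of retrieval.** The analyses in [8, 9] concern population losses. Vural et al. [10] treat the first gradient steps of a recall task with finite samples and non-orthogonal embeddings. Goel, Soltanolkotabi and Bartlett [11] prove global convergence of a preconditioned method for attention on linear regression. These results do not give (A5) for GMC.

**Exponential capacity.** A Gaussian token has a larger inner product with an independent token than with itself with probability $2^{-d/2+o(d)}$. The same exponent underlies the all-pattern retrieval bound of Lucibello and Mézard [12], for an attention rule that is fixed rather than learned.

**Positioning and novelty.** The closest work is [1]. Our contribution is to control the whole empirical trajectory, for all sample sizes up to the threshold. The low-loss analysis in Lemma B.1 adapts the comparison arguments of [4, 5]. Keeping the gradient weights of different samples comparable is an idea from Chatterji and Long [13], who work with $d\gg n$. Our auxiliary trajectory is inspired by the leave-one-out method [14].

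## 3 Implicit Bias in the Minimal Attention Model

### 3.1 Overview and main result

Let $L$ be the empirical square loss of the minimal model of [1], and let $\hat W$ be its max-margin separator. Both are defined in Section 3.2. We study
$$W_0=0,\qquad W_{\tau+1}=W_\tau-\eta\nabla L(W_\tau).$$

**Theorem 3.1 (Max-margin bias up to capacity).** There is an absolute constant $\eta_0>0$ with the following property. Fix $\varepsilon\in(0,1/2)$ and draw $n$ independent exact GMC samples with $3\le T\le2d$. Each statement below holds with probability $1-o(1)$ as $d\to\infty$, uniformly in the admissible $n,T,\eta$.

1. If $1\le n\le2^{(1/2-\varepsilon)d}$ and $0<\eta\le\eta_0/(1+n/d)$, then $\hat W$ exists and, as $\tau\to\infty$,
$$L(W_\tau)=\Theta(1/\tau),\qquad W_\tau=\tfrac12\hat W\log\tau+O\big(\sqrt{\log\tau}\big).\tag{1}$$
2. If $n\ge2^{(1/2+\varepsilon)d}$, then no matrix has all its margins positive, so $\hat W$ does not exist.

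The constants in (1) may depend on the data and on $\eta$. In particular,
$$\frac{W_\tau}{\|W_\tau\|_F}\to\frac{\hat W}{\|\hat W\|_F},\qquad \|W_\tau\|_F\sim\tfrac12\|\hat W\|_F\log\tau,$$
which is the conclusion of [1, Theorem 4.1].

**Corollary 3.2.** In case 1, with probability $1-o(1)$ over the training set, the probability that $\hat W$ has a nonpositive margin on a fresh sample is at most $CT\exp(-c\sqrt{\min(n,d)})$. Here $C,c>0$ depend only on $\varepsilon$.

Both results are proved in Appendix B.

### 3.2 Setting

**Model and objective.** With a frozen previous-token head and identity values, the trainable parameter is the merged key-query matrix $W\in\mathbb R^{d\times d}$. The loss of one sample is
$$\ell(W)=\frac12\Big\|\sum_{t=1}^{T-1}\operatorname{softmax}\big((e_s^\top Wq)_{s<T}\big)_t\,e_{t+1}-y\Big\|^2,$$
and $L=\sum_{j=1}^n\ell_j$. Scaling the tokens by $\sigma$ amounts to replacing $\eta$ by $\sigma^6\eta$, so their normalization loses no generality.

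**Margins.** A sample has $N=T-2$ distractors $k_1,\dots,k_N$, namely the tokens $e_s$ with $s<T$ and $s\ne t_0$. Their successors are $v_1,\dots,v_N$. Set
$$\gamma_{jt}(W)=(q_j-k_{jt})^\top Wq_j,\qquad \hat W=\operatorname{argmin}\{\|W\|_F:\gamma_{jt}(W)\ge1\ \text{for all }j,t\}.$$

### 3.3 A geometric event on GMC data

Let $\kappa=\varepsilon/10$. Call a sample **acute** if, for every $r$ and all $a,b\in\{0\}\cup\{e_s:s\ne r\}$, possibly equal,
$$\|e_r\|\le2,\qquad\langle e_r-a,e_r-b\rangle\ge\kappa .$$
Let $\Omega_s$ be the set of pairs $(a,b)$ of vectors of norm at most $2$ such that
$$\min\{\|a\|^2,\ \|b\|^2,\ \langle a,a-b\rangle,\ \langle b,b-a\rangle,\ 1+\langle a,b\rangle\}\ge s.$$
Let $\mathcal E$ be the event that any two distinct tokens of the same sample form a pair in $\Omega_{4\kappa}$, and that $\|\sum_jq_jq_j^\top\|\le5(1+n/d)$.

**Proposition 3.3.** There is $c_0=c_0(\varepsilon)\in(0,1)$ such that, for large $d$:

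1. If $n\le2^{(1/2-\varepsilon)d}$, then $\mathbb P(\mathcal E)\ge1-e^{-c_0d}$.
2. Conditionally on two specified tokens being any given pair in $\Omega_{2\kappa}$, a sample is acute with probability at least $1-e^{-c_0d}$.

The proof is in Appendix D.

### 3.4 What replaces the trajectory assumptions

If all samples are acute, the loss is convex wherever it is small. It then suffices to reach small loss once (Section B.1).

For polynomial $n$, we show that the samples improve at nearly the same pace. This may break down when $n\lesssim d$ and the context is long, but by then the remaining interference is too weak to make a distractor win (Section B.2).

For larger $n$, GD stays near the multiples of the identity until the loss is small. Exponentially many samples may now fail to be acute. We show that deleting all of them moves the entire trajectory by at most $1$ (Section B.3).

## 4 Conclusion

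In the minimal GMC model, both successful training and the max-margin bias follow from the data distribution, up to the separability threshold $n=2^{d/2+o(d)}$. Our theorem requires zero initialization, a bounded step size and large $d$, whereas the conditional theorem of [1] applies to any trajectory that meets its hypotheses. Other initializations, noisy queries and contexts much longer than $d$ are not covered here.

## A Notation and Setup

### A.1 Conventions

The norm $\|\cdot\|$ is the Euclidean or operator norm, and balls of matrices are Frobenius balls. For any array $w$, **$|w|$ is the root mean square of its entries**. A superscript $+$ denotes the next iterate. The constants $C,c$ and those in $\lesssim,\asymp$ depend only on $\varepsilon$. Throughout, $d$ is large and $\eta_0$ is a small absolute constant. Put
$$\nu=n/d,\quad\lambda=1+\nu,\quad\rho=d^{-1/2},\quad\omega=1+1/N,\quad\alpha=\rho+1/N.$$
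Since $N\le2d$,
$$\sqrt N\alpha\le3,\qquad N\alpha\rho\le3,\qquad\alpha\min(1,N\rho)\le2\rho.\tag{2}$$

For a function $X$ of the data, we write $X\prec Y$ or $X=O_\prec(Y)$ if $\|X\|_{L^r}\le d^{o(1)}Y$ for each fixed $r$. By Markov's inequality, polynomially many uniform bounds of this kind hold pointwise, with a common factor $d^{o(1)}$, outside an event of probability smaller than every power of $1/d$. Once these bounds are in force, the analysis of the trajectory is deterministic. There, $\prec$ means inequality up to a factor $d^{o(1)}$ independent of $\tau$.

### A.2 The gradient

Drop the sample index. Let $K=[k_t]$, $V=[v_t]$, $G=V^\top V$ and $u=\mathbf 1/N$, and let $\Pi$ project $\mathbb R^N$ onto $\mathbf 1^\perp$. The following quantities depend only on the sample:
$$x=q-Ku,\quad\chi=\Pi V^\top(y-Vu),\quad\zeta=K\chi,\quad H=\Pi\big(\operatorname{diag}\chi-(G-I)/N\big).$$
Given $W$, put $m=x^\top Wq$ and $z=\Pi K^\top Wq$, so that $\gamma_t=m-z_t$. Define
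$$S=\sum_te^{-\gamma_t},\quad p=\operatorname{softmax}(z),\quad\delta=p-u,\quad R=\|Vp-y\|^2,$$
$$\psi=\frac{S^2}{(1+S)^2},\qquad\phi=\frac{RS^2}{(1+S)^3},\qquad h(p)=(\operatorname{diag}p-pp^\top)(\chi-G\delta).$$
Then $\ell=\frac12\psi R$ and $h(u)=\chi/N$. Differentiation gives
$$-\nabla\ell=\Big(\phi\,x+\frac\psi N\,\zeta+Kg\Big)q^\top,\qquad g=-\phi\,\delta+\psi\,\big(h(p)-h(u)\big)\in\mathbf 1^\perp.\tag{3}$$
The idealized value of $\phi$ is $f(m)=\omega S^2/(1+S)^3$, evaluated at $S=Ne^{-m}$. It satisfies $f'/f=(S-2)/(1+S)\in(-2,1)$ and $|f''|\lesssim f$.

### A.3 Tools

Besides standard Gaussian concentration [17], we use two published inequalities.

**Matrix moment inequality** [15, Theorem A.1]. For independent positive semidefinite $k\times k$ matrices $Z_l$ and $r\ge1$,
$$\Big\|\,\big\|\textstyle\sum_lZ_l\big\|\,\Big\|_{L^r}\le2\big\|\textstyle\sum_l\mathbb EZ_l\big\|+C(r+\log k)\,\big\|\max_l\|Z_l\|\big\|_{L^r}.\tag{4}$$

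**Relative VC inequality** ([16, Theorem 5.1] with Sauer's lemma). Draw $k\le2^d$ independent points of $\mathbb R^{d^2}$ from a law $P$. With probability at least $1-1/d$, every open or closed half-space $\mathcal H$ satisfies
$$kP(\mathcal H)\le2\,\#\{\text{points in }\mathcal H\}+Cd^3.\tag{5}$$

The next three lemmas are proved in Appendix C.

**Lemma A.1.** If all tokens of a sample have norm at most $2$, then, with an absolute constant $C$,
$$|\langle\nabla\ell,U\rangle|\le C\psi\|Uq\|,\qquad|\nabla^2\ell[U,U']|\le C\psi\|Uq\|\|U'q\|.$$

On $\mathcal E$ we therefore have $\eta\|\nabla^2L\|\le1$, and a GD step changes $\operatorname{tr}W/d$ by at most $1$. The same holds for any subset of the samples. Note also that a change of $W$ of bounded operator norm changes each $S$ and $\psi$ by a bounded factor.

**Lemma A.2 (One sample).** The entries of the Gram matrix of the tokens are within $O_\prec(\rho)$ of those of $I$. For each token $e$ of the sample,
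$$\|K\|,\|V\|,\|\zeta\|\prec1,\qquad\|\chi\|_\infty,\ \|H\|,\ |\langle\zeta,e\rangle|\prec\rho .$$
Call the sample **typical** if these bounds hold pointwise and $\|K\|,\|V\|\le4$. This fails with probability smaller than every power of $1/d$. For a typical sample and every $W$, we have $R=1+\|p\|^2+O_\prec(\rho)$ and
$$\|h(p)-h(u)\|\prec\big(\rho\sqrt N\|p\|+\|p\|_\infty\big)\|\delta\|.\tag{6}$$
If moreover $\|z\|_\infty\le1$, then
$$g_t=-\frac{\phi+\psi/N}{N}z_t+\frac\psi N(Hz)_t+O_\prec\Big(\alpha\,(\phi+\psi/N)\,(z_t^2+|z|^2)\Big).\tag{7}$$

Call an $n\times n$ matrix $\Gamma$ **balanced** if its entries are $\prec1/d$, and its row sums and operator norm are $\prec\lambda\rho$. For $A\in\mathbb R^n$ with mean $\bar A$, this gives
$$|\Gamma A|\prec\lambda\rho|A|,\qquad\|\Gamma A\|_\infty\prec\lambda\rho|\bar A|+\lambda|A-\bar A|.\tag{8}$$

**Lemma A.3 (Interactions).** Let $n\le d^D$ with $D$ fixed. Let $w_j,b_j$ be vector functions of sample $j$ with norms $\prec1$. Assume that $w_j$ is equivariant under orthogonal transformations of the tokens. The $b_j$ may also depend on a common random vector independent of the samples. Then $\|\sum_jw_jw_j^\top\|\prec\lambda$, and the matrix with entries
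$$\mathbf 1_{j\ne l}\langle b_j,w_l\rangle\langle q_l,q_j\rangle-\langle b_j,q_j\rangle\langle w_l,q_l\rangle/d$$
is balanced.

## B Proof of Theorem 3.1

### B.1 Analysis at small loss

**Lemma B.1.** Suppose that all samples are acute, $\eta\le1$, and $\eta\|\nabla^2L\|\le1$ everywhere. There are $s_0,\ell_0\in(0,1/2)$, depending only on $\kappa$, with the following properties.

(a) On the convex set $\mathcal C=\{W:\max_jS_j\le s_0\}$, the loss is convex and
$$\sum_{j,t}e^{-2\gamma_{jt}}\lesssim L\asymp\sum_jS_j^2,\qquad\|\nabla L\|_F\lesssim L\lesssim\langle-\nabla L,I\rangle.$$
The set $\mathcal C$ contains the unit ball around any $W$ with $L(W)\le\ell_0$.

(b) If $L(W_{\tau_0})\le\ell_0$, then (1) holds. Moreover, write $W_\tau=\sigma_\tau\hat W+W_\tau^\perp$ with $W_\tau^\perp\perp\hat W$. For $\tau\ge\tau_0$,
$$L(W_\tau)\gtrsim e^{-2\sigma_\tau},\qquad\|W_\tau^\perp\|_F^2\le\|W_{\tau_0}\|_F^2+1+Cd\log(nT)\,\sigma_\tau.\tag{9}$$

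*Proof.* (a) Put $\pi_t=e^{-\gamma_t}$ and $\Theta_{ts}=\langle v_t-y,v_s-y\rangle\in[\kappa,16]$. Then $2\ell=(1+S)^{-2}\pi^\top\Theta\pi\asymp\psi$. For small $S$,
$$-\frac{\partial\ell}{\partial\gamma_t}=\pi_t\Big(\frac{(\Theta\pi)_t}{(1+S)^2}-\frac{\pi^\top\Theta\pi}{(1+S)^3}\Big)\asymp\pi_tS .$$
Since $\gamma_t(I)\ge\kappa$, the displayed bounds follow. The claim about balls follows from $\ell\asymp\psi$ by taking $\ell_0$ small.

Along a direction $w$ in margin space, the second derivative of $\pi^\top\Theta\pi$ is
$$\sum_{t,s}\Theta_{ts}\pi_t\pi_s(w_t+w_s)^2\ge2\kappa S\sum_t\pi_tw_t^2 .$$
By Cauchy–Schwarz, the terms of $\ell''$ in which $(1+S)^{-2}$ is differentiated are $O(S^2\sum_t\pi_tw_t^2)$. This proves convexity for small $s_0$.

(b) The matrix $I/\kappa$ is feasible, so $\hat W$ exists and $\|\hat W\|_F^2\lesssim d$. Smoothness gives
$$\tfrac12\eta\|\nabla L\|_F^2\le L-L^+\le\tfrac32\eta\|\nabla L\|_F^2.$$
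Hence the iterates stay in $\mathcal C$, and $\sum_{\tau\ge\tau_0}\eta^2\|\nabla L\|_F^2\le1$. By (a), $L-L^+=\Theta(L^2)$. Thus $L=\Theta(1/\tau)$, and the smallest margin is $\gamma_{\min}=\frac12\log\tau+O(1)$.

By the KKT conditions, $\hat W/\|\hat W\|_F^2$ is a convex combination of the matrices $(q_j-k_{jt})q_j^\top$. So $\sigma\ge\gamma_{\min}>0$, and $L(W)\gtrsim e^{-2\sigma}$.

For $M=C\log(nT)$ with $C$ large, the point $(\sigma+M)\hat W$ therefore lies in $\mathcal C$ and has loss at most $L(W)$. Convexity yields $\langle-\nabla L,W^\perp\rangle\le M\langle-\nabla L,\hat W\rangle$, whence
$$\|(W^\perp)^+\|_F^2\le\|W^\perp\|_F^2+2M\|\hat W\|_F^2(\sigma^+-\sigma)+\eta^2\|\nabla L\|_F^2.$$
Summing proves (9). Finally, $\sigma-8\|W^\perp\|_F\le\gamma_{\min}\le\sigma$ gives (1). ∎

### B.2 Polynomially many samples

Let $n\le d^D$ for an arbitrary fixed $D$. With probability $1-o(1)$, the event $\mathcal E$ holds and all samples are acute and typical. We will apply Lemma A.3 to polynomially many families, none of which depends on the trajectory. By Lemma B.1, it suffices to find a step with $L=o(1)$.

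**Decomposition of the iterates.** By (3),
$$W=\sum_jU_jq_j^\top,\qquad U_j=A_jx_j+B_j\zeta_j+K_j\mathbf c_j,$$
where $A_j,B_j,\mathbf c_j$ start at zero and have increments $\eta\phi_j$, $\eta\psi_j/N$, $\eta g_j$.

Fix a family $(b_j)$ and apply Lemma A.3 with $w_l=x_l$, $w_l=\zeta_l$ and $w_l=k_{ls}$. In these cases $\langle w_l,q_l\rangle$ equals $1,0,0$ up to $O_\prec(\rho)$. A matrix with entries $\prec\rho/d$ is balanced. We obtain balanced matrices $\Gamma,\Gamma'$ such that
$$b_j^\top Wq_j=\|q_j\|^2\langle b_j,U_j\rangle+\frac{\langle b_j,q_j\rangle}d\sum_lA_l+(\Gamma A+\Gamma'B)_j+r_j(b_j),\tag{10}$$
where
$$r_j(b)=\sum_{l\ne j}\langle b,K_l\mathbf c_l\rangle\langle q_l,q_j\rangle,\qquad\big|(r_j(b_j))_j\big|\prec\lambda N\rho\,|\mathbf c|.\tag{11}$$
The last bound is (8), summed over the $N$ positions $s$.

Define
$$\mu=(\omega+\nu)\bar A,\quad a_j=A_j-\bar A,\quad m'_j=m_j-\mu-\omega a_j,\quad z'_j=z_j-M_j\mathbf c_j,$$
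where $M_j=\|q_j\|^2\Pi K_j^\top K_j\Pi$ satisfies $0\preceq M_j\preceq64I$.

Take $b_j=x_j$ and $b_j=k_{jt}$ in (10). We have $\|x_j\|^2=\omega+O_\prec(\rho)$ and $\langle k_{jt},x_j\rangle=-1/N+O_\prec(\rho)$. So whenever $\|A\|_\infty,\|B\|_\infty\prec1/\lambda$,
$$\begin{aligned}m'_j&=(\Gamma A+\Gamma'B)_j+r_j(x_j)+O_\prec\big(\rho+\sqrt N|\mathbf c_j|\big),\\ z'_j&=\Pi\big[(\Gamma_tA+\Gamma'_tB)_j+r_j(k_{jt})+O_\prec(\rho)\big]_{t\le N}.\end{aligned}\tag{12}$$

Finally, let
$$\theta_\tau=\eta f(\mu_\tau),\qquad Q_\tau=\prod_{s<\tau}\big(1+\omega\theta_s\mathbf 1\{\mu_s\le\log N\}\big).$$
The product $Q_\tau$ will bound the amplification of differences between samples. Let $\tau_1$ be the first step at which $\mu\ge\log^2d$ or $Q\ge d^{0.46}$. For small $\eta_0$, one step increases $\mu$ by at most $1$ and at most doubles $Q$.

**Lemma B.2 (The samples move together).** We have $\tau_1<\infty$, and for $\tau\le\tau_1$,
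$$|\mathbf c|\prec\alpha\rho/\lambda,\qquad\|a\|_\infty+\|m'\|_\infty+\|z\|_\infty\prec Q_\tau\rho.$$

*Proof.* Assume that $\|a\|_\infty,\|m'\|_\infty,\|z\|_\infty\le d^{-0.01}$ at all steps before $\tau$. We prove the stated bounds at all steps up to $\tau$. Since $Q_\tau\rho\le2d^{-0.04}$, this closes an induction.

Put $\xi_j=\rho+|m'_j|+|z_j|$. At the earlier steps, $R_j=\omega+O_\prec(\xi_j)$ and $S_j=Ne^{-\mu-\omega a_j}(1+O(\xi_j))$. Therefore
$$\eta\phi_j=\theta+\eta\omega f'(\mu)a_j+O_\prec(\theta)(a_j^2+\xi_j),\qquad\frac{\eta\psi_j}N=\theta'+O_\prec(\theta)(|a_j|+\xi_j).\tag{13}$$
Here $\theta'$ does not depend on $j$, and $\theta'\lesssim\theta$ because $\mu\ge0$. Summing (13) and using $\mu_\tau\le\log^2d+1$, we get
$$\sum_{s<\tau}\theta_s=\big(1+O(d^{-0.005})\big)\bar A_\tau\prec1/\lambda,\qquad\|A\|_\infty,\|B\|_\infty\prec1/\lambda.\tag{14}$$

*Step 1: mean-square bounds.* Insert $z_j=M_j\mathbf c_j+z_j'$ into (7). The matrix $I-\eta N^{-1}(\phi_j+\psi_j/N)M_j$ has norm at most $1$. Hence
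$$|\mathbf c_j^+|\le(1+\theta d^{-0.005})|\mathbf c_j|+O_\prec(\theta\alpha)|z'_j|,$$
and by (14),
$$|\mathbf c_j(\tau)|\prec\alpha\sum_{s<\tau}\theta_s|z'_j(s)|.\tag{15}$$

The map $\mathbf c\mapsto\sum_lK_l\mathbf c_lq_l^\top$ has norm $O(\sqrt\lambda)$ between the Euclidean and Frobenius norms. Composing it with its adjoint and removing the diagonal blocks gives $|(r_j(k_{jt}))_{j,t}|\lesssim\lambda|\mathbf c|$. Together with (8), (11) and (12), this yields
$$|z'|\prec\rho+\lambda\min(1,N\rho)|\mathbf c|.$$
Now (15), Minkowski's inequality and (2) give
$$\max_{s\le\tau}|\mathbf c(s)|\prec\alpha\rho/\lambda+\rho\max_{s\le\tau}|\mathbf c(s)|.$$
Absorb the last term, then use (2), (11) and (12) again:
$$|\mathbf c|\prec\alpha\rho/\lambda,\qquad\sqrt N|\mathbf c|,\ \ |(r_j(b_j))_j|,\ \ |z|,\ \ |m'|,\ \ |\xi|\ \prec\rho.\tag{16}$$

*Step 2: $|r_i(e)|\prec\rho$ for every sample $i$ and every token $e$ of that sample.* The increment of $r_i(e)$ is
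$$\eta\sum_{j\ne i}\langle q_i,q_j\rangle\,e^\top K_jg_j .$$
Each product $\langle q_i,q_j\rangle\langle e,k_{jt}\rangle$ is $\prec1/d$. By (16) and (2), the first and third terms of (7) contribute
$$\prec\frac{nN}d\,\theta\Big(\frac{|z|}N+\alpha|z|^2\Big)\prec\lambda\theta\rho .$$
The second term contributes $\prec\theta\rho^2\sum_{j\ne i}|b_j^\top Wq_j|$, where
$$b_j=\rho^{-1}K_j\Pi H_j^\top K_j^\top e,\qquad\|b_j\|\prec1 .$$
Since $e$ is independent of sample $j$, the inner products of $b_j$ with $q_j,x_j,\zeta_j$ are $\prec\rho$. Also $|\langle b_j,K_j\mathbf c_j\rangle|\prec\sqrt N|\mathbf c_j|$.

Apply (10) to the samples other than $i$. By (8) and (16), the numbers $b_j^\top(W-U_iq_i^\top)q_j$ have root mean square $\prec\rho$. The omitted term $\langle b_j,U_i\rangle\langle q_i,q_j\rangle$ is also $\prec\rho$, because (7) and (14) give $\|\mathbf c_i\|\prec\sqrt N\alpha\le3$ and thus $\|U_i\|\prec1$.

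So the second term contributes $\prec\theta n\rho^3\le\lambda\theta\rho$. Summing over the steps proves the claim.

*Step 3: uniform bounds.* Subtract the average over $j$ in (13), and note that $0\le1+\eta\omega f'(\mu)\le Q^+/Q$. Let $\|\cdot\|_\diamond$ be either $|\cdot|$ or $\|\cdot\|_\infty$. Then
$$\|a^+\|_\diamond\le(Q^+/Q+\theta d^{-0.005})\|a\|_\diamond+O_\prec(\theta)\|\xi\|_\diamond,$$
so that
$$\|a(\tau)\|_\diamond\prec Q_\tau\sum_{s<\tau}\theta_s\|\xi(s)\|_\diamond/Q_s.\tag{17}$$
In root mean square, this gives $|a|\prec Q_\tau\rho/\lambda$. Then (13) gives $|B-\bar B|\prec Q_\tau\rho/\lambda$.

By (8), (12) and Step 2, $\|z'\|_\infty\prec Q_\tau\rho$. By (15) and (2), $\sqrt N|\mathbf c_j|\prec Q_\tau\rho$ for every $j$. It follows that $\|z\|_\infty,\|m'\|_\infty,\|\xi\|_\infty\prec Q_\tau\rho$. The same holds at each earlier step $s$, with $Q_s$ in place of $Q_\tau$. Hence (17) in the maximum norm gives $\|a\|_\infty\prec Q_\tau\rho$, which completes the induction.

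Before $\tau_1$, each step increases $\mu$ by at least $\frac12\eta\min_{[0,\log^2d]}f>0$. So $\tau_1$ is finite. ∎

If $\mu_{\tau_1}\ge\log^2d$, all margins exceed $\log^2d-1$ and $L=o(1)$. The next lemma treats the other case.

**Lemma B.3 (The samples finish separately).** If $Q_{\tau_1}\ge d^{0.46}$, then $L=o(1)$ at the first step with $\eta(\tau-\tau_1)\ge d\log d$.

*Proof.* Write $\mu_1=\mu_{\tau_1}$. The product $Q$ increased at the last step, so $\mu_1\le\log N+1$. By (14), $Q_{\tau_1}\le2e^{\omega\bar A}$. Together these imply
$$N\ge d^{0.45},\qquad\mu_1\ge0.45(1+\nu)\log d,\qquad\nu\le2.\tag{18}$$
Let tildes denote increments since $\tau_1$. Then $W=W_{\tau_1}+P+E$, where
$$P=\sum_j\tilde A_jq_jq_j^\top,\qquad E=\sum_j\big(-\tilde A_jK_ju+\tilde B_j\zeta_j+K_j\tilde{\mathbf c}_j\big)q_j^\top.$$
Apply the first claim of Lemma A.3 to $q_j$, $x_j$, $\zeta_j$, $\sqrt NK_ju$ and $k_{jt}$. In particular, $\|\sum_jK_jK_j^\top\|\prec N$. We obtain
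$$\|P\|\prec\|\tilde A\|_\infty,\qquad\|E\|\prec N^{-1/2}\|\tilde A\|_\infty+\|\tilde B\|_\infty+\sqrt N\max_j\|\tilde{\mathbf c}_j\|.\tag{19}$$
Likewise $\|W_{\tau_1}\|\prec1$, since its $\mathbf c$-part has Frobenius norm $\prec\sqrt{nN}\alpha\rho\prec1$.

Set $\Lambda=\log N-\mu_1+0.51\log d$. We prove by induction, up to the step in the statement, that
$$0\le\tilde A_j\le\Lambda\ \text{ for all }j,\qquad\|E\|\le1.\tag{20}$$

*Step 1: under (20), no distractor dominates.* By Lemma A.3, $\sum_{l\ne j}\langle k_{jt},q_l\rangle\langle q_l,q_j\rangle=o(1)$. By Cauchy–Schwarz and $\chi^2$ concentration, the absolute values of these terms sum to at most $\nu+o(1)$. Center the $\tilde A_l$ at $\Lambda/2$ and put $\vartheta=\log N/\log d\in[0.45,1+o(1)]$. By (18),
$$\begin{aligned}|k_{jt}^\top Pq_j|&\le\frac{\nu\Lambda}2+o(1)\le\frac\nu2(\vartheta+0.06-0.45\nu)\log d+o(1)\\&\le\frac{(\vartheta+0.06)^2}{3.6\,\vartheta}\log N+o(1)\le0.32\log N.\end{aligned}$$
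Also $|(K_ju)^\top Pq_j|\prec N^{-1/2}$. Hence $\|z_j\|_\infty\le\frac13\log N$, while $\|z_j\|\lesssim\|W\|\prec1$. It follows that $\|(e^{z_{jt}}-1)_t\|\prec N^{1/3}$, and so
$$\sum_te^{z_{jt}}=N+O_\prec(N^{5/6}),\qquad\|\delta_j\|,\|p_j\|_\infty\prec N^{-2/3},\qquad\|p_j\|\prec N^{-1/2}.\tag{21}$$
Put $s_j=\mu_1+\sum_l\tilde A_l\langle q_l,q_j\rangle^2$. Then $m_j=s_j+O(1)$, so $S_j\asymp Ne^{-s_j}$ and $\phi_j\asymp f(s_j)$. Every summand of $s_j$ is nonnegative and nondecreasing in time. In particular, $s_j\ge\mu_1+\tilde A_j-o(1)$.

*Step 2: (20) persists.* Since $\phi_j\lesssim S_j^2$, one step increases $e^{2\tilde A_j}$ by $O(\eta N^2e^{-2\mu_1})$. Thus $e^{2\tilde A_j}\lesssim N^2e^{-2\mu_1}d\log d$, which gives $\tilde A_j\le\Lambda$ at the next step.

By (18), $\psi_j\lesssim(1+S_j)\phi_j\lesssim Nd^{-0.45}\phi_j$. So $\tilde B_j\prec d^{-0.45}$. By (3), (6) and (21),
$$\|\tilde{\mathbf c}_j\|\prec N^{-2/3}\big(1+Nd^{-0.45}(\rho+N^{-2/3})\big)\lesssim N^{-2/3+0.05}.$$
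Now (19) gives $\|E\|=o(1)$ at the next step.

*Step 3: every sample is learned.* We have $s_j^+-s_j\ge\|q_j\|^4\eta\phi_j\gtrsim\eta f(s_j)$. Since $\log f$ is Lipschitz and $\eta f$ is bounded, each step increases $\int_0^{s_j}ds/f(s)$ by at least $c\eta$. This integral is $O(N+N^{-2}e^{2s_j})$. At the final step, therefore, $N^{-2}e^{2s_j}\gtrsim d\log d$ for all $j$. Hence $L\lesssim n/(d\log d)=o(1)$. ∎

This proves case 1 of the theorem for $n\le d^D$.

### B.3 Larger samples

Now let $d^D\le n\le2^{(1/2-\varepsilon)d}$, with $D=D(\varepsilon)$ chosen below. Let $\mathcal A$ be the index set of the acute samples. Let $L^\circ$, $W_\tau^\circ$, $\hat W^\circ$ and $\mathcal C$ be the loss, the GD iterates from zero, the separator and the convex region for these samples alone. Write $\Phi=\mathrm{id}-\eta\nabla L^\circ$.

Let $\mathcal F$ be the $\sigma$-field generated by $\mathcal A$ and the acute samples. All conditions on the data used in Step 1 are $\mathcal F$-measurable and hold with probability $1-o(1)$. They include $\|\sum_{j\in\mathcal A}q_jq_j^\top\|\le5\lambda$ and, by Markov's inequality,
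$$n-\#\mathcal A\le dn\pi_0,\qquad\text{where }\ \pi_0=\mathbb P(\text{a sample is not acute})\le2e^{-c_0d}.\tag{22}$$

**Step 1: the auxiliary trajectory reaches small loss.** Write $W^\circ=\beta I+\Delta$ with $\operatorname{tr}\Delta=0$. Let $F(\beta)$ be the traceless part of $\nabla L^\circ(\beta I)$, and let $\Sigma(\beta)^2=\sum_{j\in\mathcal A}\psi_j(\beta I)^2$.

Condition on the match positions and on the Gram matrix of each sample. This fixes $\mathcal A$ and $\Sigma$, and leaves the samples independent and rotation invariant. The summands of $F$ and $F'$ are then centered, with norms $O(\psi_j)$ by Lemma A.1. So for each integer $k$, the conditional expectation satisfies
$$\mathbb E\sup_{[k,k+1]}\|F\|_F\le\mathbb E\int_k^{k+1}\big(\|F\|_F+\|F'\|_F\big)\lesssim\Sigma(k).$$
By Markov's inequality and a union bound, we may assume
$$\|F(\beta)\|_F\le d^2\,\Sigma(\beta)\qquad\text{for all }0\le\beta\le d^{3/2}.\tag{23}$$

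*The initial plateau.* Put $\beta_1=(20/\kappa)\log d$. We claim that for $0\le\beta\le\beta_1$, on the ball of radius $2$ around $\beta I$,
$$\|\nabla^2L^\circ\|\lesssim\lambda f(\beta),\qquad\langle-\nabla L^\circ,I\rangle\gtrsim nf(\beta).\tag{24}$$
On this ball, the margins of a typical sample are $\beta+O(1)$. Thus $p_t\asymp1/N$, $\phi\asymp f(\beta)$ and $\psi/N\lesssim f(\beta)$. Along a direction $U$ with $\|Uq\|\le1$,
$$|\psi'|,|\psi''|\lesssim f(\beta),\qquad|R'|\lesssim1,\qquad|R''|\lesssim\sum_tp_t\langle k_t,Uq\rangle^2\lesssim1/N.$$
So $|\nabla^2\ell[U,U]|\lesssim f(\beta)\|Uq\|^2$ for every $U$.

Next, $\|z\|\prec1$, $\|\delta\|\prec1/N$ and $\|K^\top q\|\prec\sqrt N\rho$. By (6), $\|g\|\prec\alpha f(\beta)$. Then (3) and (2) give $\langle-\nabla\ell,I\rangle=\phi+O_\prec(\rho f(\beta))$.

By Markov's inequality, we may assume that the fraction of atypical samples is below any prescribed power of $1/d$. As $f(\beta)\ge d^{-C}$, Lemma A.1 shows that they contribute negligibly. This proves (24).

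Let $\tau_*$ be the first step with $\beta\ge\beta_1$. Note that $\Delta^++\eta F(\beta)$ is the traceless part of $\Phi(W^\circ)-\Phi(\beta I)$. Before $\tau_*$, as long as $\|\Delta\|_F\le1$, we get from (23) and (24)
$$\beta^+-\beta\gtrsim\eta\lambda f(\beta),\qquad\|\Delta^+\|_F\le\big(1+C\eta\lambda f(\beta)\big)\|\Delta\|_F+\eta d^2\sqrt n.$$
Summing the first inequality over these steps gives
$$\sum\eta\lambda f(\beta)\lesssim\log d,\qquad\sum\eta\lambda\le d^C.\tag{25}$$
The second then gives $\|\Delta\|_F\le d^Cn^{-1/2}$, with $C$ independent of $D$. Choose $D$ so that this is at most $1/2$. Then $\tau_*$ is finite and $\|\Delta\|_F\le1/2$ up to $\tau_*$.

*After the plateau.* For $\beta\ge\beta_1$, every acute sample has $S_j\lesssim Ne^{-\kappa\beta}\lesssim d^{-19}$ on the ball of radius $2$ around $\beta I$. This ball lies in $\mathcal C$, where $\Phi$ is nonexpansive.

Suppose that $\|\Delta\|_F\le1$ and $L^\circ=L^\circ(W^\circ)>\ell_0$. Then $\beta\lesssim d$, and $\Sigma(\beta)\lesssim d^{-19}\sqrt{L^\circ}\lesssim d^{-19}L^\circ$. By Lemma B.1(a), every step taken from a point of $\mathcal C$ satisfies
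$$\eta\|\nabla L^\circ\|_F\lesssim\eta L^\circ\lesssim d\,(\beta^+-\beta).\tag{26}$$
Hence $\|\Delta^+\|_F\le\|\Delta\|_F+Cd^{-16}(\beta^+-\beta)$, and the bound $\|\Delta\|_F\le1$ persists.

We conclude that there is a finite $\tau_0\ge\tau_*$ with $L^\circ\le\ell_0$ and $\|W^\circ_{\tau_0}\|_F\lesssim d^{3/2}$. Lemma B.1(b) now applies to $W^\circ$. For every $\tau\ge\tau_*$, the unit ball around $W_\tau^\circ$ lies in $\mathcal C$.

**Step 2: the deleted samples have negligible loss.** Put $\Psi(W)=\sum_{j\notin\mathcal A}\sum_te^{-2\gamma_{jt}(W)}$. Let $\mathbb Q$ be the law of $(q,k_1)$, and $\mathbb Q^\circ$ its law given that the sample is acute. Write $\gamma$ for the margin of this pair under a matrix $W$.

Let $n^\circ(s)$ count the pairs $(j,t)$ with $j\in\mathcal A$ and $\gamma_{jt}(W)<s$. Let $n^\bullet(s)$ count those with $j\notin\mathcal A$, $\gamma_{jt}(W)<s$ and $(q_j,k_{jt})\in\Omega_{4\kappa}$. The last condition is automatic on $\mathcal E$. By (5), we may add the $\mathcal F$-measurable condition
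$$n\,\mathbb Q^\circ(\gamma<s)\lesssim n^\circ(s)+d^3\qquad\text{for all }W,s.$$

Let $c_1=c_0/2$. The density of a Gaussian pair is at most $(1+c_1)^d$ times the density of its dilation by $\sqrt{1+c_1}$. This dilation multiplies $\gamma$ by $1+c_1$, and its inverse maps $\Omega_{4\kappa}$ into $\Omega_{2\kappa}$. With Proposition 3.3(2), we get
$$\mathbb Q\big(\gamma<(1+c_1)s,\ \Omega_{4\kappa}\big)\le(1+c_1)^d\,\mathbb Q(\gamma<s,\ \Omega_{2\kappa})\le2e^{c_1d}\,\mathbb Q^\circ(\gamma<s).$$
Given $\mathcal F$, the deleted samples are independent and conditioned only on not being acute. So for $\mathcal F$-measurable $W$ and $s$, (22) and Proposition 3.3(2) give
$$\mathbb E\big[n^\bullet((1+c_1)s)\mid\mathcal F\big]\le dn\pi_0\cdot\frac{Ne^{-c_0d}}{\pi_0}\cdot2e^{c_1d}\,\mathbb Q^\circ(\gamma<s)\le e^{-c_0d/3}\big(1+n^\circ(s)\big).\tag{27}$$
We draw two consequences. Each holds on $\mathcal E$, outside an event of conditional probability at most $e^{-cd}$.

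(I) *Every deleted margin of $\hat W^\circ$ is at least $1+c_1$. In particular, $\hat W=\hat W^\circ$.* This is (27) with $W=\hat W^\circ$ and $s=1$.

(II) *A given $\mathcal F$-measurable $W\in\mathcal C$ satisfies $\Psi(W)\le e^{-cd}L^\circ(W)$.* Let $s_*>0$ be its smallest acute margin. By (27), $n^\bullet(s_*)=0$ except with probability $e^{-c_0d/3}$. In that case $\Psi=\int_{s_*}^\infty2e^{-2s}n^\bullet(s)\,ds$. By (27) and Lemma B.1(a), this integral has conditional mean $\lesssim e^{-c_0d/3}L^\circ(W)$. Apply Markov's inequality.

By (26), the iterates with $\beta_1\le\beta\le d^4$ are covered by $O(d^5)$ unit balls centered at iterates. Applying (II) to the centers gives $\Psi\lesssim e^{-cd}L^\circ$ at all these iterates.

For $\beta\ge d^4$ we use (9), which gives $\|W^\perp\|_F\lesssim d^{3/2}+d\sqrt\sigma$ along the auxiliary trajectory. Since $\sqrt d\,\beta\le\|W^\circ\|_F$ and $\|\hat W^\circ\|_F\lesssim\sqrt d$, we find $\sigma\gtrsim\beta$ and $\|W^\perp\|_F\lesssim\sigma/d$. By (I), every deleted margin is then at least $(1+c_1/2)\sigma$. Hence
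$$\Psi\le nNe^{-(2+c_1)\sigma}\lesssim e^{-c\beta}L^\circ.$$
Summing over both ranges with (26), we conclude that with probability $1-o(1)$,
$$N\Psi(W^\circ_\tau)\le L^\circ(W^\circ_\tau)\ \text{ for }\tau\ge\tau_*,\qquad\sum_{\tau\ge\tau_*}\eta N\Psi(W_\tau^\circ)=o(1).\tag{28}$$

**Step 3: return to the full trajectory.** Work on $\mathcal E$ and let $X_\tau=\|W_\tau-W^\circ_\tau\|_F$. By Lemma A.1,
$$\|\nabla(L-L^\circ)\|_F\lesssim\min\{n-\#\mathcal A,\ N\Psi\}.$$
As long as $X\le1$, it follows that
$$X^+\le\begin{cases}\big(1+C\eta\lambda f(\beta)\big)X+C\eta\,dn\pi_0,&\tau<\tau_*,\\ X+C\eta N\Psi(W^\circ),&\tau\ge\tau_*.\end{cases}$$
By (22), (25) and (28), $X_\tau\le d^C\pi_0+o(1)\le1$ for all $\tau$. Moreover, $L(W_\tau)\asymp L^\circ(W^\circ_\tau)$ for $\tau\ge\tau_*$, and $\hat W=\hat W^\circ$. So (1) passes from $W^\circ$ to $W$. This completes case 1. ∎

### B.4 Above the threshold

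Fix $W$ and condition on $q$. Since $\langle q,Wq\rangle\le\|q\|\|Wq\|$, the margin $(q-k_1)^\top Wq$ is nonpositive with probability at least $\mathbb P(Z\ge\sqrt d\|q\|\mid q)$, where $Z$ is an independent standard normal variable.

For each $s>0$ there is $c_s>0$ with $\mathbb P(Z\ge r)\ge c_se^{-(1+s)r^2/2}$ for all $r\ge0$. Averaging over $q$ gives the lower bound $c_s(2+s)^{-d/2}$, uniformly in $W$.

Choose $2+s=2^{1+\varepsilon}$ and apply (5) to the matrices $(q_j-k_{j1})q_j^\top$ of the first $\lceil2^{(1/2+\varepsilon)d}\rceil$ samples. Since $2^{\varepsilon d/2}\gg d^3$, every $W$ has a nonpositive margin on one of them. This proves case 2. ∎

### B.5 Proof of Corollary 3.2

Work on $\mathcal E$. The KKT multipliers of $\hat W$ sum to $\|\hat W\|_F^2$, and $\gamma_{jt}(I)\ge4\kappa$. Hence $\operatorname{tr}\hat W\ge4\kappa\|\hat W\|_F^2$. Also
$$n\le\sum_j\gamma_{j1}(\hat W)^2\lesssim\lambda\|\hat W\|_F^2,$$
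so $\|\hat W\|_F^2\gtrsim\min(n,d)$.

A fresh margin is a Gaussian quadratic form with mean $\operatorname{tr}\hat W/d$ and standard deviation at most $2\|\hat W\|_F/d$. Their ratio is $\gtrsim\sqrt{\min(n,d)}$. The Hanson–Wright inequality [17] and a union bound over the distractors finish the proof. ∎

## C Proof Details

### C.1 Proof of Lemma A.1

Let $a_t$ be the attention weight of distractor $t$. Then $2\ell=\sum_{t,s}\langle v_t-y,v_s-y\rangle a_ta_s$ and $(\sum_ta_t)^2=\psi$. A direction $U$ changes each logit at rate at most $2\|Uq\|$. So the first and second derivatives of $a_t$ are $O(a_t\|Uq\|)$ and $O(a_t\|Uq\|\|U'q\|)$. The product rule gives both bounds. ∎

### C.2 Proof of Lemma A.2

The bounds on the Gram matrix, $K$ and $V$ are standard. They imply the bounds on $\chi$, $H$, $\|\zeta\|$ and $R$.

For $\langle\zeta,e\rangle$ we need cancellation. We have $\langle Vu,y\rangle\prec\rho/\sqrt N$ and $\langle v_t,Vu\rangle=1/N+O_\prec(\rho/\sqrt N)$. Hence $\chi_t=\langle v_t,y\rangle+O_\prec(\rho/\sqrt N)$, and
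$$\langle\zeta,e\rangle=\sum_t\langle v_t,y\rangle\langle k_t,e\rangle+O_\prec\big(\rho N^{-1/2}(1+N\rho)\big).$$
The error is $\prec\rho$. At most three terms of the sum have $k_t$ or $v_t$ equal to $e$ or $y$, and each of them is $\prec\rho$.

Split the other terms by the parity of the position of $k_t$ in the context. Given $e$ and $y$, the terms of one class involve disjoint pairs of tokens. They are therefore independent and centered, and each is $\prec1/d$. Their sum is $\prec\sqrt N/d\lesssim\rho$.

The bound (6) follows from the identity
$$h(p)-h(u)=\delta\circ\chi-p\langle\delta,\chi\rangle-(\operatorname{diag}p-pp^\top)G\delta,$$
where $\circ$ is the entrywise product.

For (7), we have $\delta_t=z_t/N+O((z_t^2+|z|^2)/N)$. The entries of $G-I$ are $\prec\rho$, so $w=p\circ(\chi-G\delta)$ satisfies
$$w_t=\frac{\chi_t}N+\frac{\chi_tz_t}N-\frac{(Gz)_t}{N^2}+O_\prec\Big(\frac\alpha N(z_t^2+|z|^2)\Big),\qquad\Big|\sum_tw_t\Big|\prec\alpha|z|.$$
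Substitute this into $h(p)=\Pi w-\delta\sum_tw_t$, and then into the definition of $g$. ∎

### C.3 Proof of Lemma A.3

By rotation invariance, $\mathbb Ew_jw_j^\top=d^{-1}\mathbb E\|w_j\|^2I$. The first claim follows from (4).

The diagonal entries of the matrix in the second claim are $\prec1/d$ and can be discarded. Call the remaining matrix $\Gamma$. For $j\ne l$ we have $\Gamma_{jl}=\langle b_jq_j^\top,Y_l\rangle$, where $Y_l$ is the traceless part of $w_lq_l^\top$.

Rotation invariance gives $\Gamma_{jl}\prec1/d$ and $\mathbb EY_l=0$. Given $b_j$ and $q_j$, row $j$ has independent centered entries. Its sum is thus $\prec\sqrt n/d\le\lambda\rho$.

The covariance operator of $Y_l$ commutes with orthogonal conjugation. The traceless matrices split into two irreducible subspaces, the symmetric and the antisymmetric ones, each of dimension at least $d(d-1)/2$. Every eigenvalue has at least this multiplicity, so the covariance has norm $\prec d^{-2}$. The Gram matrix of the $b_jq_j^\top$ has norm at most $\max_j\|b_j\|^2\,\|\sum_jq_jq_j^\top\|\prec\lambda$.

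We finish by the usual decoupling argument [17]. For $J\subset\{1,\dots,n\}$, let $\Gamma_J$ keep the entries with $j\in J$ and $l\notin J$. Given $(b_j,q_j)_{j\in J}$, its columns are independent. Their second-moment matrices have norm $\prec\lambda/d^2$, and their squared lengths are $\prec n/d^2$. By (4),
$$\|\Gamma_J\|^2\prec n\lambda/d^2\le\lambda^2\rho^2,$$
uniformly in $J$. Since $\Gamma$ is four times the average of $\Gamma_J$ over all $J$, Minkowski's inequality gives $\|\Gamma\|\prec\lambda\rho$. ∎

## D Remarks on the Geometric Assumptions

*Proof of Proposition 3.3.* (1) Let $a,b$ be independent tokens. Direct integration gives
$$\mathbb Ee^{-d\langle a,a-b\rangle}=\mathbb Ee^{-d\|a\|^2/2}=2^{-d/2},\qquad\mathbb Ee^{-\frac35d(1+\langle a,b\rangle)}=\big(\tfrac54e^{-3/5}\big)^d\le2^{-d/2}.$$
Also $\mathbb P(\|a\|>2)\le e^{-d/2}$. Markov's inequality yields
$$\mathbb P\big((a,b)\notin\Omega_{4\kappa}\big)\le7e^{4\kappa d}2^{-d/2}.$$
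There are at most $nT^2$ pairs, and $4\kappa<\varepsilon\log2$, so a union bound applies. Finally, $\|\sum_jq_jq_j^\top\|\le(2+\sqrt\nu)^2\le5\lambda$ with probability at least $1-e^{-d/2}$.

(2) Fix the two tokens. With probability at least $1-e^{-cd}$, every Gram entry involving another token is within $\kappa/4$ of the corresponding entry of $I$. Replacing these entries by those of $I$ changes each $\langle e_r-a,e_r-b\rangle$ by at most $\kappa$. After the replacement, that expression is bounded below either by $1$ or by one of the five quantities defining $\Omega_{2\kappa}$ for the fixed pair. It is thus at least $2\kappa$, and the sample is acute. ∎

**Remark D.1 (The half-space condition fails before the threshold).** Condition (A4) of [1] requires $\langle v_t-y,v_s-y\rangle>0$ in every sample. For $T\ge4$,
$$\langle v_1-y,v_2-y\rangle=\Big\|\frac{v_1+v_2}2-y\Big\|^2-\Big\|\frac{v_1-v_2}2\Big\|^2=\frac{3X-X'}{2d},$$
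where $X,X'$ are independent $\chi^2_d$ variables. This is negative when the $\mathrm{Beta}(d/2,d/2)$ variable $X/(X+X')$ is below $1/4$, which has probability $(3/4)^{d/2+o(d)}$. So (A4) fails with high probability once $n\ge(4/3)^{(1/2+\varepsilon)d}$, while Theorem 3.1 holds up to $n=2^{(1/2-\varepsilon)d}$.
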